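\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\sinc}{sinc}

\title{Near Root-$n$ Proximal Inference for Longitudinal Studies\\ with Proxy-Driven Logistic Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

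\begin{document}
\maketitle

\begin{abstract}
Root-$n$ theory for proximal causal inference with time-varying treatments relies on completeness of the proxies and on the existence of treatment confounding bridge functions. We give conditions under which neither has to be assumed, at an arbitrarily small cost in the exponent of the rate. The key condition is that the treatment proxy enters the treatment decision through a logistic term, whose latent index is twice continuously differentiable and invertible in the current confounder. We consider any fixed number of visits, a bounded outcome, bounded confounders with density bounded above and below, and a treatment proxy with a zero-free entire density, such as a Gaussian one. No Markov restriction is imposed. Completeness of the treatment proxies then holds automatically. Suppose also that the outcome bridge functions lie in a known ball of a kernel space whose members have entire conditional means given the confounders. An estimator that uses no knowledge of the treatment mechanism then recovers the parameters of a marginal structural mean model at rate $n^{-1/2+\eps}$ for every $\eps>0$, with finite-sample confidence sets of the same order. For linear Gaussian outcome proxies and no measured covariates, square-integrable outcome bridges suffice for this estimation rate. Single-visit examples show that treatment bridges can fail to exist and that $\eps=0$ can be unattainable. They also show that the risk can be at least $n^{-1/4-o(1)}$ if the proxy does not affect treatment, and at least $n^{-1/3-o(1)}$ if the logistic link is replaced by the probit.
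\end{abstract}

\section{Introduction}

Observational studies of a time-varying treatment rarely record every reason for which treatment was given. Proximal causal inference \citep{miao,intro} responds by treating some recorded covariates as proxies for the missing confounders. \citet{ying} developed this approach for marginal structural mean models (MSMMs) without Markov restrictions. Their theory rests on completeness conditions and on two sequences of integral equations, whose solutions are the outcome and treatment confounding bridge functions. The equations are ill-posed and their dimension grows at every visit. \citet{ying} therefore use parametric working models, and leave nonparametric estimation as a direction for future work. We show that one arrow of their causal diagram, from the proxy to the treatment, can remove nearly all of the cost of ill-posedness from the rate of convergence.

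\subsection{Treatment-Inducing Proxies}

The framework uses an outcome proxy $W$ and a treatment proxy $Z$ of an unmeasured confounder $U$. The proxy $Z$ is allowed to cause the treatment $A$. In the rheumatoid arthritis study analyzed by \citet{ying}, for example, $Z$ includes the erythrocyte sedimentation rate, which a physician may read before prescribing methotrexate. Existing theory permits the arrow $Z\to A$ but draws no benefit from it.

To see what the arrow can do, consider a single visit. Let $U$ be a bounded scalar, let $Z$ and $W$ be measurements of $U$ with independent standard normal errors, and let
\begin{equation}\label{eq:example}
\P(A=1\mid Z,U)=\expit\{\lambda Z+f(U)\},\qquad f(u)=\log\frac{2+u}{2-u},
\end{equation}
where $\expit(t)=1/(1+e^{-t})$. Suppose the outcome bridge lies in a Sobolev ball; Section~\ref{sec:lower} gives the details. If $\lambda=0$, the minimax risk for the counterfactual mean is at least $n^{-1/4-o(1)}$, even if the treatment mechanism is known. For every $\lambda\neq0$ it is $n^{-1/2+o(1)}$, even if the mechanism is unknown. The proxy is equally noisy in the two cases.

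The explanation is that the bridge equations condition on treatment. Their kernel is therefore the density of $Z$ given $U$ multiplied by the treatment probability. The logistic factor has a complex pole at $\lambda z=i\pi-f(u)$, whose position depends on $u$. Multiplication by a Gaussian density neither moves nor cancels this pole.

\subsection{Related Literature and Our Contributions}

For point treatments, \citet{cui} introduced treatment bridges and the associated semiparametric theory. Nonparametric estimators were studied by \citet{kallus}, \citet{mastouri}, \citet{ghassami}, \citet{bennett} and \citet{grr}, among others. The closest longitudinal work is that of \citet{meza}, who obtain rates for nested bridge equations under source conditions and use them for inference on time-varying effects. The root-$n$ guarantees in this literature require a solution of the dual equation, that is, a treatment bridge. \citet{severini} showed that such a solution is necessary for root-$n$ estimation in instrumental variable models, and \citet{graham} study local inference when both solutions exist. \citet{shen} allow the equations to have no solution, but when the outcome bridge is unique their range condition again requires a treatment bridge. Irregular functionals are covered by \citet{chen}, with rates that depend on the ill-posedness of the operator.

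We derive a bound on the ill-posedness from the form of the treatment rule. Throughout, the number of visits is fixed, the outcome is bounded, and the confounders are bounded with a density bounded above and below. There are three contributions.

First, suppose the treatment rule contains a logistic term in the proxy, with a smooth invertible latent index, and the density of that proxy is entire and zero-free (Assumption~\ref{as:trt}). We prove that the proxy history is then complete for the confounder history, with a stability bound that is almost Lipschitz on entire functions. The proxy need not be associated with the confounder before conditioning on treatment.

Second, suppose also that the candidate outcome bridges have entire conditional means (Assumption~\ref{as:out}) and include the true ones. We obtain the rate $n^{-1/2+\eps}$, and confidence intervals of that length, for every regime mean. The exponent does not deteriorate with the number of visits or the dimension. No treatment bridge, source condition or smoothness of the confounder density is assumed. To our knowledge, no earlier result gives nearly parametric rates for nonparametric longitudinal proximal inference at laws without treatment bridges.

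Third, single-visit lower bounds show that the result fails if one takes $\eps=0$, deletes the arrow $Z\to A$, or replaces the logistic link by the probit.

Several ingredients come from earlier work. Our estimator is a sequential version of the kernel moment estimator of \citet{mastouri}, fitted jointly over visits as in \citet{meza}. Our interval projects a confidence set for an unknown function, in the manner of \citet{ignatiadis}. That an instrument can serve as a treatment proxy is noted by \citet{shi}. Analyticity of the logistic function is used for identification by \citet{fox}, and \citet{chamberlain} found a different separation between the logit and other links in panel data. Entire functions enter measurement error theory in \citet{stefanski}, and nearly parametric deconvolution of signals that are smoother than the noise is well known \citep{butucea}. The passage from growth bounds to derivative bounds for analytic functions is classical \citep{roytwarf}, and our lower bounds use the modulus of continuity of \citet{donoho}. The main new ingredient is the stability inequality of Theorem~\ref{thm:stable}.

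Section~\ref{sec:pre} gives notation and assumptions. Section~\ref{sec:id} treats identification and stability, and Section~\ref{sec:est} treats estimation and inference. Lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:dis} discusses limitations. All proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Visits are indexed by $k=0,\dots,K$. At visit $k$ there is an unmeasured confounder $U(k)\in\R^d$, a measured confounder $X(k)\in\R^{d'}$ with $d'\ge0$, an outcome proxy $W(k)$ of any dimension, a treatment proxy $Z(k)\in\R^d$ and a treatment $A(k)\in\{0,1\}$. Write $S(k)=\{U(k),X(k)\}$, and let overbars denote histories. The outcome $Y$ follows the last visit. We observe $n$ independent copies of all variables except $\ov U(K)$, and $\P_n$ denotes the sample mean.

For a regime $\ov a\in\{0,1\}^{K+1}$, let $\theta(\ov a)=\E(Y_{\ov a})$. An MSMM specifies that
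\begin{equation}\label{eq:msmm}
\theta(\ov a)=g(\ov a;\beta_*)\quad\text{for all }\ov a .
\end{equation}
We usually fix $\ov a$, suppress it from the notation, and write $I_k$ for the indicator of $\ov A(k)=\ov a(k)$.

Let $D_k=[-1,1]^{(d+d')(k+1)}$. A function is entire if it is holomorphic on the whole complex space of its arguments. For an entire function $\nu$ of $\ov s(k)$, let $\|\nu\|_D$ be the supremum of $|\nu|$ on $D_k$, and let $\|\nu\|_{(r)}$ be its supremum on the complex polydisc of radius $r$ centered at zero.

The \emph{Laplace space} on $\R^N$ is the reproducing kernel Hilbert space (RKHS) with kernel $\exp(-\sum_j|y_j-y_j'|)$. Its squared norm is $2^{-N}\sum_{\gamma\in\{0,1\}^N}\|\partial^\gamma q\|_{L^2}^2$, and $\sup|q|\le\|q\|$. We write $\cG_k$ for the Laplace space of functions of $\{\ov z(k),\ov x(k)\}$. The standard normal density and distribution function are $\phi$ and $\Phi$.

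\subsection{Assumptions}

\begin{assump}[Sequential Proxy Structure]\label{as:dag}
The variables are generated in temporal order as follows.
\begin{enumerate}
\item[(a)] Given the past, the law of $\{S(k),W(k)\}$ depends only on $\ov S(k-1)$, $\ov W(k-1)$ and $\ov A(k-1)$. The law of $Y$ depends only on $\ov S(K)$, $\ov W(K)$ and $\ov A(K)$.
\item[(b)] Given the past and $\{S(k),W(k)\}$, the law of $\{Z(k),A(k)\}$ depends only on $\ov S(k)$, $\ov Z(k-1)$ and $\ov A(k-1)$.
\end{enumerate}
The counterfactual law $\P_{\ov a}$ of $\{\ov S(K),\ov W(K),Y\}$ is obtained from the laws in (a) by setting the treatments to $\ov a$.
\end{assump}

This is the causal diagram in Figure~2 of \citet{ying}, extended to $K+1$ visits, with all of its arrows allowed. We call the conditional laws in (b) the \emph{treatment mechanism}, and write $\E_{\ov a}$ for expectation under $\P_{\ov a}$.

\begin{assump}[Bounded Confounders and Outcome]\label{as:bdd}
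We have $|Y|\le1$. Under each $\P_{\ov a}$, the history $\ov S(k)$ takes values in $D_k$ and has a Lebesgue density $p_k$ with $c_p\le p_k\le 1/c_p$ on $D_k$, for some $c_p>0$.
\end{assump}

\begin{assump}[Proxy-Driven Logistic Treatment]\label{as:trt}
For each $k$ and $\ov a(k-1)$, and for $\ov z(k)\in[-1,1]^{d(k+1)}$, the conditional law of $Z(k)$ has a density $\gamma_k\{\ov z(k),\ov s(k)\}$, and
\begin{equation}\label{eq:rule}
\P\{A(k)=1\mid \ov z(k),\ov s(k),\ov a(k-1)\}
=r_k+b_k\prod_{j=1}^d\expit\big[\ell_{kj}\{\ov z(k)\}+f_{kj}\{\ov s(k)\}\big].
\end{equation}
The functions involved are unknown, may depend on $\ov a(k-1)$, and satisfy the following.
\begin{enumerate}
\item[(a)] The functions $\gamma_k,r_k,b_k$ of $\{\ov z(k),\ov s(k)\}$ extend continuously to $\CC^{d(k+1)}\times D_k$. The extensions are entire in $\ov z(k)$, and those of $\gamma_k$ and $b_k$ have no zeros.
\item[(b)] The map $\ell_k=(\ell_{k1},\dots,\ell_{kd})$ is real linear, and is invertible as a function of $z(k)$.
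\item[(c)] The real map $f_k=(f_{k1},\dots,f_{kd})$ is twice continuously differentiable near $D_k$. As a function of $u(k)\in[-1,1]^d$, with the other arguments fixed, it is one-to-one and has nonsingular Jacobian.
\end{enumerate}
\end{assump}

The leading case is $d=1$, $r_k=0$ and $b_k=1$. Then \eqref{eq:rule} is a logistic regression with a nonzero coefficient on the current proxy, plus an arbitrary $C^2$ function of the whole confounder history whose derivative in $u(k)$ does not vanish. For $d>1$, the product describes a treatment that is given when $d$ criteria are all met. The terms $r_k$ and $b_k$ allow the logistic component to be only a small part of the rule. By polynomial approximation, rules of this form are uniformly dense among continuous rules on $[-1,1]^{d(k+1)}\times D_k$.

The condition on $\gamma_k$ holds if $Z(k)$ is Gaussian, with mean linear in past proxies and with coefficients and nonsingular covariance that are arbitrary continuous functions of $\ov s(k)$. It also holds if $Z(k)$ is uniform on $[-1,1]^d$ and independent of the past, so that it is a valid instrument. Nothing is assumed outside the cube of proxy values, which can be any cube after rescaling.

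Finally, let $\cH_k$ be a separable RKHS of functions of $\{\ov w(k),\ov x(k)\}$, chosen by the analyst, whose kernel is measurable and bounded by one. Define
\[
\cB_kh=\E_{\ov a}\big[h\{\ov W(k),\ov X(k)\}\mid \ov S(k)=\cdot\,\big],\qquad
\mu_k=\E_{\ov a}\{Y\mid \ov S(k)=\cdot\,\}.
\]

\begin{assump}[Entire Conditional Means]\label{as:out}
For each $\ov a$, $k$ and $h\in\cH_k$, the function $\cB_kh$ has an entire version. For each $r$ there is a constant $C_r$, free of $h$, with $\|\cB_kh\|_{(r)}\le C_r\|h\|_{\cH_k}$.
\end{assump}

\begin{rem}
Assumption~\ref{as:out} can hold for either of two reasons.
\begin{enumerate}
\item[(i)] \emph{The proxy smooths.} Suppose $d'=0$ and, under $\P_{\ov a}$ and given $\ov U(k)$, the vector $\ov W(k)$ is Gaussian with a fixed nonsingular covariance, or consists of independent Poisson counts. If its mean is entire in $\ov u(k)$, then so is its density, and the integral of the modulus of the density is locally bounded. The assumption holds for every bounded kernel.
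\item[(ii)] \emph{The kernel smooths.} Suppose that under $\P_{\ov a}$ the vector $\ov W(k)$ is an entire function of $\ov S(k)$ plus an independent error with any distribution. The assumption holds for the Gaussian kernel, because the members of its RKHS are entire and satisfy $|h(y+iy')|\le\|h\|\exp(C|y'|^2)$.
\end{enumerate}
\end{rem}

\section{Proximal Causal Identification}\label{sec:id}

\subsection{Completeness of the Treatment Proxies}

Following \citet{intro} and \citet{ying}, we call functions $h_k\{\ov W(k),\ov X(k)\}$, $k=0,\dots,K$, \emph{outcome bridges} for $\ov a$ if $\E(I_k|h_k|)<\infty$ and, with $h_{K+1}=Y$,
\begin{equation}\label{eq:bridge}
\E\{h_{k+1}-h_k\mid \ov Z(k),\ov X(k),\ov A(k)=\ov a(k)\}=0,\qquad k=0,\dots,K.
\end{equation}
For a bounded function $q$ of $\{\ov z(k),\ov x(k)\}$, define
\[
(\cK_kq)\{\ov s(k)\}=\int q\{\ov z(k),\ov x(k)\}\prod_{l=0}^k\P\{dz(l),a(l)\mid \ov s(l),\ov z(l-1),\ov a(l-1)\},
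\]
so that $|\cK_kq|\le\sup|q|$. The factorization in Assumption~\ref{as:dag} gives
\begin{equation}\label{eq:key}
\E\big[I_k\,q\{\ov Z(k),\ov X(k)\}\,\xi\big]=\E_{\ov a}\big[(\cK_kq)\{\ov S(k)\}\,\xi\big].
\end{equation}
Here $\xi$ is any $\P_{\ov a}$-integrable function of $\{\ov S(k+1),\ov W(k+1)\}$, or of $\{\ov S(K),\ov W(K),Y\}$ when $k=K$.

\begin{thm}\label{thm:id}
Under Assumptions~\ref{as:dag}--\ref{as:trt}, the following hold for every regime.
\begin{enumerate}
\item[(a)] If $\nu\in L^1(D_k)$ and $\E[\nu\{\ov S(k)\}\mid\ov Z(k),\ov X(k),\ov A(k)=\ov a(k)]=0$ almost surely, then $\nu=0$ almost everywhere. Moreover, $\cK_k1$ is bounded away from zero.
\item[(b)] Functions $h_0,\dots,h_K$ are outcome bridges if and only if they are $\P_{\ov a}$-integrable and $\cB_kh_k=\mu_k$ for all $k$. In that case $\theta(\ov a)=\E[h_0\{W(0),X(0)\}]$.
\end{enumerate}
\end{thm}

Part (a) supplies the completeness that \citet{ying} postulate in their Assumption~4(a). Given (a), part (b) is the proximal g-formula of \citet{intro}.

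\subsection{Stability of the Bridge Equations}

Completeness says that a nonzero function of the confounders leaves some trace in the data. Estimation requires a lower bound on that trace. We measure it by
\[
\cN_k(v)=\sup_{\|q\|_{\cG_k}\le1}\Big|\int_{D_k}(\cK_kq)(s)\,v(s)\,ds\Big|,\qquad v\in L^1(D_k).
\]

\begin{thm}\label{thm:stable}
Under Assumptions~\ref{as:dag}--\ref{as:trt}, there is a constant $C$, depending only on $K,d,d',c_p$ and the treatment mechanism, with the following property. For every regime, every $k$, every $r\ge5$ and every nonzero entire function $\nu$ that is real on $D_k$,
\begin{equation}\label{eq:stable}
\|\nu\|_D\le C\left(\frac{\|\nu\|_{(r)}}{\|\nu\|_D}\right)^{C/\log r}\cN_k(\nu p_k).
\end{equation}
\end{thm}

The exponent $C/\log r$ can be made arbitrarily small. On any locally bounded family of entire functions, the inverse problem is therefore H\"older stable with every exponent below one. Finitely many such problems can be chained with an arbitrarily small total loss.

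\section{Proximal Estimation under MSMM}\label{sec:est}

For $L\ge1$, let $\cH(L)$ be the set of $h=(h_0,\dots,h_K)$ with $\|h_k\|_{\cH_k}\le L$ for all $k$. Let $\kappa_k\in\cG_k$ be the Laplace kernel with one argument set to $\{\ov Z(k),\ov X(k)\}$. Define
\[
M_k(h)=\E\{I_k(h_{k+1}-h_k)\kappa_k\},\qquad
\widehat M_k(h)=\P_n\{I_k(h_{k+1}-h_k)\kappa_k\},\qquad
Q_n(h)=\sum_{k=0}^K\|\widehat M_k(h)\|_{\cG_k}^2 .
\]
The procedure has three steps.
\begin{description}
\item[Step 1.] For each regime, let $\widehat h$ minimize $Q_n$ over $\cH(L)$, and set $\widehat\theta(\ov a)=\P_n(\widehat h_0)$.
\item[Step 2.] For a level $1-\alpha$, form the interval
\[
\cC_n(\ov a)=\Big\{t:\ \{\P_n(h_0)-t\}^2+Q_n(h)\le\frac{(4K+5)L^2}{\alpha n}\ \text{ for some }h\in\cH(L)\Big\}.
\]
\item[Step 3.] Let $\widehat\beta$ minimize $\max_{\ov a}|\widehat\theta(\ov a)-g(\ov a;\beta)|$.
\end{description}
By the representer theorem, Steps 1 and 2 are finite-dimensional convex programs. They use no model for the treatment mechanism or for the proxy errors.

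To allow for bridges that exist only approximately, let
\[
\eta(L)=\inf_{h\in\cH(L)}\max_k\|\cB_kh_k-\mu_k\|_{L^\infty(D_k)} .
\]
By Theorem~\ref{thm:id}, $\eta(L)=0$ if $\cH(L)$ contains outcome bridges. The following is our main result.

\begin{thm}\label{thm:main}
Suppose Assumptions~\ref{as:dag}--\ref{as:out} hold, and let $\eps\in(0,1)$. There is a constant $C$, depending only on $\eps,K,d,d',c_p,(C_r)$ and the treatment mechanism, such that for all $n$, all $L\ge1$ and all regimes,
\begin{equation}\label{eq:oracle}
\E|\widehat\theta(\ov a)-\theta(\ov a)|\le CL\Big\{n^{-1/2}+\frac{\eta(L)}{L}\Big\}^{1-\eps}.
\end{equation}
If $\cH(L)$ contains outcome bridges for $\ov a$, then the risk is at most $CLn^{-1/2+\eps}$. In that case $\cC_n(\ov a)$ contains $\theta(\ov a)$ with probability at least $1-\alpha$ for every $n$, and its expected length is at most $C\alpha^{-1/2}Ln^{-1/2+\eps}$.
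\end{thm}

The bridges need not be unique, and $\widehat h$ need not converge. The bound \eqref{eq:oracle} also shows that, for fixed $L$, misspecification of size $\eta$ costs at most order $\eta^{1-\eps}$.

\begin{cor}\label{cor:msmm}
Suppose Assumptions~\ref{as:dag}--\ref{as:out} and \eqref{eq:msmm} hold, and $\cH(L)$ contains outcome bridges for every regime. Suppose $\beta$ ranges over a compact set on which $g$ is continuous and $|\beta-\beta'|\le C\max_{\ov a}|g(\ov a;\beta)-g(\ov a;\beta')|$. Then $\E|\widehat\beta-\beta_*|=O(n^{-1/2+\eps})$ for every $\eps>0$. If Step 2 is run with $\alpha/2^{K+1}$ in place of $\alpha$, the set $\{\beta: g(\ov a;\beta)\in\cC_n(\ov a)\text{ for all }\ov a\}$ has coverage at least $1-\alpha$ and expected diameter $O(n^{-1/2+\eps})$.
\end{cor}

The condition on $g$ holds for every linear MSMM of full rank, including the saturated one. For Gaussian outcome proxies, the estimation rate requires no kernel condition on the bridges.

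\begin{cor}\label{cor:gauss}
Suppose Assumptions~\ref{as:dag}--\ref{as:trt} hold with $d'=0$. Suppose that under each $\P_{\ov a}$ the law of $\ov W(k)$ given $\ov U(k)=u$ is $N(B_ku+c_k,\Sigma_k)$, where $B_k$ and $\Sigma_k$ are unknown invertible matrices. Take $\cH_k$ to be the Laplace space and $L=\exp\{\log n/(\log\log n)^{1/2}\}$. If outcome bridges for $\ov a$ exist with $\E(I_kh_k^2)<\infty$ for all $k$, then
\[
\E|\widehat\theta(\ov a)-\theta(\ov a)|=O(n^{-1/2+\eps})\quad\text{for every }\eps>0 .
\]
\end{cor}

In this setting, the only condition on the outcome regression is the one that underlies the semiparametric model of \citet{ying}: the equations \eqref{eq:bridge} have square-integrable solutions.

\section{Lower Bounds}\label{sec:lower}

The limits of Theorem~\ref{thm:main} appear already with one visit. In this section $K=0$, $d=1$ and $d'=0$. The confounder has density $p(u)\propto\exp(u^2/4)$ on $[-1,1]$, a choice that shortens the calculations. The law of $W$ given $U$ is $N(U,1)$, and $\cH_0$ is the Laplace space. For a given treatment mechanism, let
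\[
\cR_n=\inf_{\widetilde\theta}\ \sup\ \E|\widetilde\theta-\theta(1)| .
\]
The supremum is over the laws of $Y\in[-1,1]$ given $(U,W,A)$ for which both arms have an outcome bridge of norm at most one. The estimator $\widetilde\theta$ may use the true joint law of $(U,W,Z,A)$. A \emph{treatment bridge} for the treated arm is a function $q$ with $\E\{Aq(Z)\mid W\}=1$.

\begin{thm}\label{thm:lower}
In this setting the following hold.
\begin{enumerate}
\item[(a)] Let $Z$ given $U$ be $N(U,1)$, and let $\P(A=1\mid Z,U)=\expit\{\lambda Z+f(U)\}$, where $\lambda\ne0$, $f$ is $C^2$ and $f'>0$. Then $\cR_n=n^{-1/2+o(1)}$. If $f$ is nowhere real analytic, then no treatment bridge with $\E\{Aq(Z)^2\}<\infty$ exists, and $n^{1/2}\cR_n\to\infty$.
\item[(b)] In the same design with $\lambda=0$ and $f$ as in \eqref{eq:example}, $\cR_n\ge n^{-1/4-o(1)}$.
\item[(c)] Let $Z$ be uniform on $[-1,1]$ and independent of $U$. If $\P(A=1\mid Z,U)=\expit(Z+U)$, then $\cR_n=n^{-1/2+o(1)}$. If $\P(A=1\mid Z,U)=\Phi(Z+U)$, then $\cR_n\ge n^{-1/3-o(1)}$.
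\end{enumerate}
\end{thm}

Nowhere analytic functions form a residual subset of $C^2$. Thus, for a topologically typical index in (a), the influence function theory built on treatment bridges does not apply, whereas Theorem~\ref{thm:main} gives the optimal exponent. Part (b) shows that the arrow $Z\to A$ cannot be dropped, and part (c) shows that the link cannot be arbitrary.

\section{Discussion}\label{sec:dis}

A proxy that influences treatment can be worth more, in the exponent of the minimax rate, than an equally accurate proxy that does not. Under our assumptions, this makes nonparametric proximal estimation nearly parametric in rate for any fixed length of follow-up.

The results have several limitations. The comparisons of rates are asymptotic. We do not control the constants as $K$ grows or as the logistic term weakens, and the gap between logit and probit may be invisible at ordinary sample sizes. Assumption~\ref{as:trt} restricts the functional form of a partly unobserved mechanism, so it must be defended on substantive grounds. The outcome bridge assumption is also substantive, because with Assumption~\ref{as:out} it forces the latent regressions $\mu_k$ to be entire. The intervals need a known bound $L$ and are conservative. Finally, boundedness of the confounders is used to draw a contour around the poles, and we make no claim for unbounded confounders.

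It would be useful to find the exact size of the factor $n^{o(1)}$, to obtain a studentized limit law, and to determine the optimal exponent for a general link.

\appendix
\section{Proofs}

Constants $c,C>0$ may change from line to line. We use two standard facts.

\begin{fact}\label{f:two}
Let $\Omega\subset\CC$ be open and connected, $E\subset\Omega$ a nondegenerate compact real interval, $\Gamma\subset\Omega$ compact, and $N\ge1$. There are $\tau\in(0,1)$ and a compact $\Omega'\subset\Omega$ containing $E\cup\Gamma$ such that every $F$ holomorphic on $\Omega^N$ satisfies
\[
\sup_{\Gamma^N}|F|\le\Big(\sup_{E^N}|F|\Big)^{\tau}\Big(\sup_{(\Omega')^N}|F|\Big)^{1-\tau}.
\]
\end{fact}

For $N=1$ this follows from the two-constants theorem \citep[Section~4.3]{ransford}. For general $N$, apply that case to one variable at a time.

\begin{fact}\label{f:poly}
Let $|P|_1$ be the sum of the absolute values of the coefficients of a polynomial $P$. For any fixed nondegenerate cube there is $C$ such that $|P|_1\le C^{1+\deg P}\|P\|_{L^2(\mathrm{cube})}$.
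\end{fact}

This follows by expanding $P$ in products of Legendre polynomials, whose coefficients grow at most geometrically with the degree.

\subsection{A Residue Inequality}

Fix a regime and a visit $k$, and drop the subscript $k$ from $D$, $p$, $\cK$ and $\cN$. Put $J=d(k+1)$ and $N=(d+d')(k+1)$, and write $z,x,s$ for the histories. The linear map $\ell=(\ell_0,\dots,\ell_k)$ of $\R^J$ is block triangular and invertible. For the same reason, the map
\[
f(s)=\{f_0(s),\dots,f_k(s),x\}\in\R^N
\]
is one-to-one on $D$ and has nonsingular Jacobian. Since $D$ is compact and convex, $f$ is bi-Lipschitz on $D$. Denote its coordinates by $f^1,\dots,f^N$.

\begin{lem}\label{lem:res}
Under Assumption~\ref{as:trt} there are a continuous zero-free function $\omega:D\to\CC$ and constants $C$, $R$ and $\tau\in(0,1)$ with the following property. For all real $v\in L^1(D)$ and all entire functions $\Psi_1,\dots,\Psi_N$ of one variable,
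\[
\Big|\int_D\prod_{j=1}^N\Psi_j\{f^j(s)\}\,\omega(s)v(s)\,ds\Big|
\le C\,\|v\|_{L^1}^{1-\tau}\,\cN(v)^{\tau}\prod_{j=1}^N\sup_{t\in\CC,\,|t|\le R}|\Psi_j(t)| .
\]
\end{lem}

\begin{proof}
Let $R_0\ge1$ bound every $|f^j|$ on $D$, and put $R=R_0+3$. We may assume that each supremum equals one. Let $\psi(x)$ be the product of the last $N-J$ factors, which depend only on $x$. Let $\Lambda(z,s)$ be the product, over $l\le k$, of $\gamma_l$ and the probability of $a(l)$ given by \eqref{eq:rule}. Set
\[
F(z)=\int_D\Lambda(z,s)\psi(x)v(s)\,ds .
\]

\emph{Continuation.} The poles of $\expit$ are the odd multiples of $i\pi$. They are simple, with residue one. The set
\[
\Omega=\CC\setminus\{t+(2j+1)i\pi:\ t\in[-R_0,R_0],\ j\in\mathbb Z\}
\]
is open and connected. In the coordinates $\zeta=\ell(z)$, the function $\Lambda$ is continuous on $\Omega^J\times D$ and holomorphic in $\zeta$. Hence $F$ is holomorphic on $\Omega^J$. On each compact subset, $F$ and its derivatives up to any fixed order are bounded by $C\|v\|_{L^1}$.

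\emph{A bound at real points.} Let $\chi(z)$ be smooth, supported in $[-1,1]^J$ and equal to one on $[-1/2,1/2]^J$. Let $\chi_1(x)$ be smooth, supported in $[-2,2]^{N-J}$ and equal to one on $[-1,1]^{N-J}$. For $t\in\R^J$, consider
\[
q(z,x)=\chi(z)e^{-it\cdot z}\chi_1(x)\psi(x).
\]
By Cauchy's estimates for $\psi$, the real and imaginary parts of $q$ have $\cG_k$-norm at most $C(1+|t|)^J$. The integral $\int(\cK q)v$ is the Fourier transform of $\chi F$ at $t$. This transform is therefore at most $C(1+|t|)^J\cN(v)$ in modulus. Integration by parts shows that it is also at most $C(1+|t|)^{-3J-2}\|v\|_{L^1}$. The geometric mean of these two bounds is integrable in $t$, so Fourier inversion gives
\[
\sup_{z\in[-1/2,1/2]^J}|F(z)|\le C\{\|v\|_{L^1}\cN(v)\}^{1/2}.
\]
The image of $[-1/2,1/2]^J$ under $\ell$ contains $E^J$ for some interval $E$ around zero. Let $\Gamma\subset\Omega$ be the positively oriented boundary of the rectangle $\{|\mathrm{Re}\,\zeta|\le R_0+1,\ |\mathrm{Im}\,\zeta-\pi|\le1\}$. Fact~\ref{f:two} gives, for some $\tau\in(0,1)$,
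\begin{equation}\label{eq:contour}
\sup_{\zeta\in\Gamma^J}|F(\ell^{-1}\zeta)|\le C\|v\|_{L^1}^{1-\tau}\cN(v)^\tau .
\end{equation}

\emph{The residue.} For $s\in D$, the function
\[
\zeta\mapsto\Lambda(\ell^{-1}\zeta,s)\prod_{j\le J}\{\zeta_j+f^j(s)-i\pi\}
\]
extends holomorphically to a neighborhood of the product of the $J$ closed rectangles. Let $\omega(s)$ be its value at the point $\zeta_j=i\pi-f^j(s)$, $j\le J$. The terms containing $r_l$ or $1-r_l$ vanish there. Thus $\omega(s)=\pm\prod_{l\le k}\gamma_lb_l$, evaluated at that point, and $\omega$ is continuous and zero-free. Cauchy's formula and Fubini's theorem yield
\[
\frac1{(2\pi i)^J}\oint_{\Gamma^J}F(\ell^{-1}\zeta)\prod_{j\le J}\Psi_j(i\pi-\zeta_j)\,d\zeta
=\int_D\prod_{j\le N}\Psi_j\{f^j(s)\}\,\omega(s)v(s)\,ds .
\]
Since $|i\pi-\zeta_j|\le R$ on $\Gamma$, the lemma follows from \eqref{eq:contour}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}

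Suppose $\cN(v)=0$. Lemma~\ref{lem:res} with monomials gives $\int P(f)\omega v=0$ for every polynomial $P$. Because $f$ is continuous and one-to-one, the functions $P(f)$ are dense in $C(D)$ by the Stone--Weierstrass theorem. Hence $\omega v=0$, and so $v=0$ almost everywhere. Under the hypothesis of (a), equation \eqref{eq:key} gives $\cN(\nu p)=0$, so $\nu=0$.

For each $s$, the function $\Lambda(\cdot,s)$ is nonnegative on $[-1,1]^J$. It is not identically zero there, because its continuation has the nonzero residue $\omega(s)$. Its integral over that cube is thus positive and continuous in $s$. This integral is a lower bound for $\cK1$, which completes (a).

It follows from \eqref{eq:key} that $\E(I_k\xi)$ and $\E_{\ov a}(\xi)$ are comparable for nonnegative $\xi$. The two notions of integrability in (b) therefore agree. Put $\nu_k=\cB_kh_k-\mu_k$ and $\nu_{K+1}=0$. By \eqref{eq:key} and iterated expectation, for bounded $q$,
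\begin{equation}\label{eq:resid}
\E\{I_k\,q\,(h_{k+1}-h_k)\}=\E_{\ov a}\{(\cK_kq)(\nu_{k+1}-\nu_k)\}.
\end{equation}
If every $\nu_k$ vanishes, \eqref{eq:bridge} follows. Conversely, if \eqref{eq:bridge} holds and $\nu_{k+1}=0$, then $\cN_k(\nu_kp_k)=0$, so $\nu_k=0$. Backward induction gives the equivalence. Finally, $\E(h_0)=\E_{\ov a}(\cB_0h_0)=\E_{\ov a}(\mu_0)=\theta(\ov a)$. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}

Normalize so that $\|\nu\|_D=1$, and put $m=1+\log\|\nu\|_{(2)}\ge1$. No constant below depends on $\nu$ or $r$. The main task is to prove
\begin{equation}\label{eq:doubling}
\cN(\nu p)\ge e^{-Cm}.
\end{equation}
We do so by applying Lemma~\ref{lem:res} to a test function that concentrates where $\nu$ has constant sign.

\emph{Step 1: an interior weighted maximum.} Let $V(s)=|f(s)-f(0)|^2$, and let $V_0>0$ be the minimum of $V$ over $\{s\in D:|s|_\infty\ge1/2\}$. Choose $\rho\in(0,1/2)$ such that $V\le V_0/2$ on $[-\rho,\rho]^N$. Fact~\ref{f:two}, with $\Omega$ the disc of radius two and $\Gamma=[-1,1]$, gives
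\[
\sup_{[-\rho,\rho]^N}|\nu|\ge e^{-C_1m}.
\]
Put $M=4C_1m/V_0$ and $G=\nu e^{-MV}$. The maximum $G_*$ of $|G|$ on $D$ is at least $e^{-3C_1m}$, whereas $|G|\le e^{-4C_1m}$ where $|s|_\infty\ge1/2$. The maximum is therefore attained at a point $s_*$ with $|s_*|_\infty<1/2$. Replacing $\nu$ by $-\nu$ if necessary, we assume $G(s_*)=G_*$.

\emph{Step 2: the maximum has width of order $1/m$.} Since $V$ is $C^2$, there is $C_2$ such that the polynomial
\[
T(s)=V(s_*)+\nabla V(s_*)\cdot(s-s_*)+C_2\sum_j(s_j-s_{*j})^2
\]
satisfies $T\ge V$ on $D$. The function $H=\nu e^{-MT}$ is entire. It satisfies $H(s_*)=G_*$ and $|H|\le|G|\le G_*$ on $D$. On the closed unit polydisc, $|H|\le e^{m+CM}\le e^{Cm}G_*$.

Fix all coordinates of $s$ except $s_j$ at real values in $[-1,1]$. On the upper half of the unit disc, $\log(|H|/G_*)$ is subharmonic in $s_j$. It is at most zero on the diameter and at most $Cm$ on the arc. The harmonic measure of the arc extends harmonically across the diameter by reflection, so it is at most $C\,\mathrm{Im}\,s_j$ for $|s_j|\le7/8$. The lower half-disc is treated in the same way. Therefore
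\[
|H|\le G_*\exp(Cm|\mathrm{Im}\,s_j|)\qquad\text{for }|s_j|\le7/8 .
\]
Cauchy's estimate on circles of radius $1/(8m)$ now gives $|\partial_jH|\le CmG_*$ on $[-3/4,3/4]^N$.

Let $B\subset D$ be the ball with center $s_*$ and radius $c_1/m$. For a small enough constant $c_1\le1/4$, we have $H\ge G_*/2$ on $B$. Since $G=He^{M(T-V)}$, also $G\ge G_*/2$ on $B$. Because $\omega$ is uniformly continuous and bounded away from zero, we can decrease $c_1$ so that $\mathrm{Re}\{\omega/\omega(s_*)\}\ge1/2$ on $B$.

\emph{Step 3: the test function.} Write $\sinc t=(\sin t)/t$. For $M'=C_3m$, with $C_3$ to be chosen, let
\[
\Theta(s)=\prod_{j=1}^N\sinc^2\big[M'\{f^j(s)-f^j(s_*)\}\big]\ge0 .
\]
Since $f$ is Lipschitz, $\Theta\ge c$ on a ball of radius $c/M'$ about $s_*$. This ball lies in $B$ when $C_3$ is large, so $\int_B\Theta\ge c(M')^{-N}$. Outside $B$ we have $|f(s)-f(s_*)|\ge c/m$. The substitution $t=M'\{f(s)-f(s_*)\}$ and the bound $\int_{|t|>y}\sinc^2t\,dt\le2/y$ give
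\[
\int_{D\setminus B}\Theta\le C(M')^{-N}/C_3 .
\]
The constants $c$ and $C$ in these bounds do not depend on $C_3$. By Step 2 and the bounds on $p$ and $\omega$,
\[
\mathrm{Re}\int_D\Theta\,G\,\frac{\omega}{\omega(s_*)}\,p\ \ge\ G_*(M')^{-N}(c-C/C_3).
\]
Fix $C_3$ so large that the last factor is at least $c/2$. Then $|\int_D\Theta G\omega p|\ge e^{-Cm}$.

This integral is the one in Lemma~\ref{lem:res}, with $v=\nu p$ and
\[
\Psi_j(t)=\exp[-M\{t-f^j(0)\}^2]\,\sinc^2[M'\{t-f^j(s_*)\}].
\]
As $|\sinc t|\le e^{|t|}$ for complex $t$, each $|\Psi_j|$ is at most $e^{Cm}$ on $\{|t|\le R\}$. Also $\|\nu p\|_{L^1}\le1$. The lemma gives $e^{-Cm}\le e^{Cm}\cN(\nu p)^\tau$, which proves \eqref{eq:doubling}.

\emph{Step 4: larger radii.} The map $w\mapsto(w+1/w)/2$ sends the unit circle onto $[-1,1]$. It sends the circle of radius five onto an ellipse that encloses the disc of radius two, and it sends $\{1\le|w|\le r\}$ into the disc of radius $r$. Apply Hadamard's three-circles theorem with radii $1,5,r$ to one variable at a time. Since $\|\nu\|_D=1$, this gives
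\[
\|\nu\|_{(2)}\le\|\nu\|_{(r)}^{\vartheta},\qquad
\vartheta=1-\Big(1-\frac{\log5}{\log r}\Big)^N\le\frac{N\log5}{\log r}.
\]
Substituting into \eqref{eq:doubling} and undoing the normalization proves \eqref{eq:stable}. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:msmm}}

\emph{A deterministic bound.} Let $h,h^\circ\in\cH(L)$. Put $\nu_k=\cB_k(h_k-h_k^\circ)/L$ and $\nu_{K+1}=0$, and let
\[
y=\max_k\|M_k(h)-M_k(h^\circ)\|_{\cG_k}/L\le4 .
\]
By the reproducing property, $\langle M_k(h),q\rangle$ is the left side of \eqref{eq:resid}. Subtracting \eqref{eq:resid} for $h^\circ$ from the same identity for $h$, and using $|\cK_kq|\le\|q\|_{\cG_k}$, we obtain
\[
\cN_k(\nu_kp_k)\le y+\|\nu_{k+1}\|_D .
\]
Choose $\eps'>0$ with $(1+\eps')^{-(K+1)}\ge1-\eps$. Then choose $r$ so that the exponent in \eqref{eq:stable} is at most $\eps'$. Assumption~\ref{as:out} gives $\|\nu_k\|_{(r)}\le2C_r$, so Theorem~\ref{thm:stable} yields
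\[
\|\nu_k\|_D^{1+\eps'}\le C(y+\|\nu_{k+1}\|_D).
\]
Backward induction and $y\le4$ give $\|\nu_0\|_D\le Cy^{1-\eps}$. Hence
\begin{equation}\label{eq:det}
|\E(h_0)-\E(h_0^\circ)|\le CL\Big\{\max_k\|M_k(h)-M_k(h^\circ)\|_{\cG_k}/L\Big\}^{1-\eps}.
\end{equation}

\emph{Sampling error.} Let
\[
\Delta=\sup_{h\in\cH(L)}\Big\{|\P_n(h_0)-\E(h_0)|+\max_k\|\widehat M_k(h)-M_k(h)\|_{\cG_k}\Big\}.
\]
For one observation, the map $h_j\mapsto I_kh_j\kappa_k$ is a rank-one operator from $\cH_j$ to $\cG_k$ with Hilbert--Schmidt norm at most one. The centered mean of $n$ independent copies has expected squared Hilbert--Schmidt norm at most $1/n$. The same variance bound holds for $I_KY\kappa_K$ and for the evaluation functional on $\cH_0$. Therefore $\E(\Delta)\le CLn^{-1/2}$.

\emph{Risk.} Take $h^\circ\in\cH(L)$ with $\eta=\max_k\|\cB_kh_k^\circ-\mu_k\|_{L^\infty}\le1$; the choice $h^\circ=0$ shows that this is possible. By \eqref{eq:resid}, $\|M_k(h^\circ)\|\le2\eta$. Also $|\E(h_0^\circ)-\theta|\le\eta$. Since $Q_n(\widehat h)\le Q_n(h^\circ)$, we have $\|M_k(\widehat h)-M_k(h^\circ)\|\le C(\eta+\Delta)$ for all $k$. By \eqref{eq:det},
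\[
|\widehat\theta-\theta|\le\Delta+\eta+CL\{(\eta+\Delta)/L\}^{1-\eps}.
\]
Take expectations, use Jensen's inequality, and let $\eta$ decrease to $\eta(L)$. This proves \eqref{eq:oracle}.

\emph{Intervals.} Let $h^\circ\in\cH(L)$ be outcome bridges. Each $\widehat M_k(h^\circ)$ is a mean of independent centered vectors of norm at most $2L$, and $\E(h_0^\circ)=\theta$. Thus
\[
\E\big[\{\P_n(h_0^\circ)-\theta\}^2+Q_n(h^\circ)\big]\le\{1+4(K+1)\}L^2/n,
\]
and Markov's inequality gives the coverage. Now let $t\in\cC_n$, with $h$ as in the definition of $\cC_n$. Both $|t-\E(h_0)|$ and $\max_k\|M_k(h)\|$ are at most $\Delta'=\Delta+CL(\alpha n)^{-1/2}$. By \eqref{eq:det}, $|t-\theta|\le\Delta'+CL(\Delta'/L)^{1-\eps}$. Jensen's inequality gives the bound on the expected length.

For Corollary~\ref{cor:msmm}, the definition of $\widehat\beta$ gives
\[
\max_{\ov a}|g(\ov a;\widehat\beta)-g(\ov a;\beta_*)|\le2\max_{\ov a}|\widehat\theta(\ov a)-\theta(\ov a)|,
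\]
which yields the rate. The diameter of the confidence set is at most $C$ times the largest length of the $2^{K+1}$ intervals. Its coverage follows from the union bound. \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}

\begin{lem}\label{lem:gauss}
Let $W$ given $U=u\in\R^N$ be $N(Bu+c',\Sigma)$, with $B$ and $\Sigma$ invertible. Put $\Sigma'=B^{-1}\Sigma B^{-\top}$ and $\varsigma=1/(4\|\Sigma'\|)$, where $\|\cdot\|$ is the operator norm. For each real polynomial $P$ of degree at most $j$, with $j\ge1$, there is $h$ in the Laplace space such that
\[
\E\{h(W)\mid U=u\}=P(u)e^{-\varsigma|u|^2},\qquad \|h\|\le C^jj^{j/2}|P|_1 .
\]
\end{lem}

\begin{proof}
It suffices to treat a monomial $u^\gamma$ with $|\gamma|\le j$. The Fourier transform of $u^\gamma e^{-\varsigma|u|^2}$ has modulus $C|\partial^\gamma e^{-|t|^2/(4\varsigma)}|$. For real $t$ and complex $\zeta$,
\[
\mathrm{Re}\sum_l(t_l+\zeta_l)^2\ge\tfrac34|t|^2-5|\zeta|^2 .
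\]
Cauchy's estimate on the polydisc of radius $j^{1/2}$ about $t$, with $\gamma!\le j^{|\gamma|}$, therefore bounds the transform by $C^jj^{j/2}e^{-3|t|^2/(16\varsigma)}$.

Multiply the transform by $e^{t^\top\Sigma't/2}$, which is at most $e^{|t|^2/(8\varsigma)}$, and invert. This gives a real function $\widetilde h$ whose convolution with $N(0,\Sigma')$ is $u^\gamma e^{-\varsigma|u|^2}$. Take $h(w)=\widetilde h\{B^{-1}(w-c')\}$. Its Fourier transform is bounded by $C^jj^{j/2}e^{-c|t|^2}$, and Plancherel's identity bounds its norm.
\end{proof}

To prove the corollary, fix $k$ and let $h$ be square integrable under $\P_{\ov a}$. Choose $u_0\in D_k$ with $\sigma_0^2=\E_{\ov a}\{h^2\mid\ov U(k)=u_0\}<\infty$. Let $\xi$ be a standard normal vector, and put $y=\Sigma_k^{-1/2}B_k(u-u_0)$. Then
\[
\cB_kh(u)=\E\big\{h(B_ku_0+c_k+\Sigma_k^{1/2}\xi)\exp(y^\top\xi-y^\top y/2)\big\}.
\]
The right side is entire in $u$. By the Cauchy--Schwarz inequality, its modulus is at most $\sigma_0e^{|y|^2/2}$ for complex $u$. For $h\in\cH_k$ we may take $u_0=0$ and $\sigma_0\le\|h\|$, so Assumption~\ref{as:out} holds.

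By Theorem~\ref{thm:id}, the given bridges are square integrable under $\P_{\ov a}$ and satisfy $\cB_kh_k=\mu_k$. Hence $\mu_k$ is entire, with $|\mu_k(u)|\le Ce^{C|u|^2}$. Write $\mu_k(u)e^{\varsigma u^\top u}=\sum_{j\ge0}P_j(u)$, where $P_j$ is homogeneous of degree $j$. Cauchy's estimate with radius $j^{1/2}$ gives $|P_j|_1\le C^jj^{-j/2}$ for $j\ge1$.

Apply Lemma~\ref{lem:gauss} to $P_0,\dots,P_m$ and add the results. We obtain $h_k^\circ$ with
\[
\|h_k^\circ\|\le C^m,\qquad\|\cB_kh_k^\circ-\mu_k\|_D\le C^mm^{-m/2}.
\]
Take $m=\lceil2\log n/\log\log n\rceil$. For large $n$, the first bound is at most $L$, and the second is $n^{-1+o(1)}$. Thus $\eta(L)\le n^{-1/2}$ for large $n$. Since $L=n^{o(1)}$, the corollary follows from \eqref{eq:oracle}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\Lambda(z,u)$ now denote the joint density of $(Z=z,A=1)$ given $U=u$, for all real $z$, and put $\ov\Lambda(z)=\int\Lambda(z,u)p(u)\,du$. For $h\in\cH_0$, define
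\[
F_h(z)=\int\Lambda(z,u)\,\cB_0h(u)\,p(u)\,du,\qquad \sigma(h)^2=\int F_h^2/\ov\Lambda\ \le\ \|h\|^2 .
\]

\begin{lem}\label{lem:lecam}
Let $c_0=\phi(2)$. If $\|h\|\le c_0$ and $\sigma(h)\le c_0n^{-1/2}$, then $\cR_n\ge|\E\{h(W)\}|/6$.
\end{lem}

\begin{proof}
Let $\rho$ be the uniform density on $[-1,1]$. Consider two laws $P_0$ and $P_1$ with $Y\in\{-1,1\}$. Under $P_0$, let $\E(Y\mid U,W,A)=0$. Under $P_1$, let
\[
\E(Y\mid U,W,A)=A\,\cB_0h(U)\,\rho(W)/\phi(W-U),
\]
which has modulus at most $1/2$. Under $P_1$ the latent regression is $\cB_0h$ in the treated arm and zero in the other arm. Both laws thus belong to the model, and their values of $\theta(1)$ are $0$ and $\E\{h(W)\}$.

The two observed densities differ only where $A=1$ and $|w|\le1$. There the difference is $y\rho(w)F_h(z)/2$, and the density under $P_0$ is at least $c_0\ov\Lambda(z)/2$. The chi-square divergence is therefore at most $\sigma(h)^2/(2c_0)\le1/n$. For $n$ observations it is at most $e-1$, so the total variation distance is below $2/3$. Le Cam's two-point inequality gives the result.
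\end{proof}

In the logistic designs of (a) and (c), Assumptions~\ref{as:dag}--\ref{as:out} hold with constants that do not depend on the outcome law. Theorem~\ref{thm:main} gives $\cR_n\le n^{-1/2+o(1)}$. Applying Lemma~\ref{lem:lecam} to $c_0n^{-1/2}h$, for a fixed $h$ of norm one with $\E\{h(W)\}\ne0$, gives $\cR_n\ge cn^{-1/2}$. It remains to prove the other assertions.

\emph{Part (a): no treatment bridge.} Suppose $q$ is a treatment bridge with $\int q^2\ov\Lambda<\infty$. Then the convolution of $(\cK_0q-1)p$ with $\phi$ vanishes. Taking Fourier transforms shows that $\cK_0q=1$ almost everywhere on $[-1,1]$.

For some $u_0$ we have $\int q(z)^2\Lambda(z,u_0)\,dz<\infty$, and $\Lambda(z,u_0)\ge c\phi(z)e^{-C|z|}$. By the Cauchy--Schwarz inequality, $\int|q(z)|\phi(z)e^{r|z|}\,dz<\infty$ for every $r$. Consequently
\[
\Xi(u,t)=\int q(z)\phi(z-u)\expit(\lambda z+t)\,dz-1
\]
is holomorphic on $\CC\times\{|\mathrm{Im}\,t|<\pi\}$, and it vanishes on the graph of $f$. For each real $u$, $\Xi(u,t)\to-1$ as $t\to-\infty$, so $\Xi(u,\cdot)$ is not identically zero.

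There is thus a least $j\ge1$ such that $\partial_t^j\Xi$ is nonzero at some point of the graph with $|u|<1$. The function $\partial_t^{j-1}\Xi$ vanishes on the graph. By the analytic implicit function theorem, $f$ is real analytic near that point. Hence no such $q$ exists if $f$ is nowhere analytic.

\emph{Part (a): no root-$n$ estimator.} Suppose $\cR_n\le Cn^{-1/2}$ along a subsequence. Fix $h\in\cH_0$ and $\sigma'>\sigma(h)$. For large $n$, Lemma~\ref{lem:lecam} applies to $c_0n^{-1/2}h/\sigma'$. It follows that $|\E\{h(W)\}|\le C'\sigma(h)$, with $C'$ free of $h$.

Now $\sigma(h)$ is the norm of $F_h/\ov\Lambda$ in $L^2(\ov\Lambda\,dz)$. The Riesz representation theorem gives $q\in L^2(\ov\Lambda\,dz)$ with
\[
\E\{h(W)\}=\int qF_h=\E\{Aq(Z)h(W)\}\qquad\text{for all }h\in\cH_0 .
\]
Since $\cH_0$ contains all smooth compactly supported functions, $q$ is a square-integrable treatment bridge. This contradicts the preceding conclusion, so $n^{1/2}\cR_n\to\infty$.

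\emph{A common construction for (b) and (c).} Given a polynomial $\psi$ of degree at most $m$ with $\int_{-1}^1\psi=1$, and $\delta>0$, Lemma~\ref{lem:gauss} provides $h$ with $\cB_0h(u)=\delta\psi(u)e^{-u^2/4}$. Write $p(u)=c_*e^{u^2/4}$. Then
\begin{equation}\label{eq:construct}
\|h\|\le\delta C^mm^{m/2}|\psi|_1,\qquad \E\{h(W)\}=c_*\delta,\qquad F_h(z)=c_*\delta\int_{-1}^1\Lambda(z,u)\psi(u)\,du .
\end{equation}

\emph{Part (b).} Here $\Lambda(z,u)=\phi(z-u)(2+u)/4$. Let $\psi$ be the polynomial of degree at most $m$ such that $\int_{-1}^1\psi P=P(-2)$ for all $P$ of degree at most $m$. Then
\[
\int_{-1}^1\psi=1,\qquad\int_{-1}^1\psi(u)(2+u)u^j\,du=0\quad(j<m).
\]
Also $\int_{-1}^1\psi^2=\psi(-2)\le2^m|\psi|_1$, so Fact~\ref{f:poly} gives $|\psi|_1\le C^m$.

Jensen's inequality gives $\ov\Lambda\ge c\phi$. Using $\int\phi(z-u)\phi(z-u')/\phi(z)\,dz=e^{uu'}$, we obtain
\[
\sigma(h)^2\le C\delta^2\sum_{j\ge m}\frac1{j!}\Big\{\int_{-1}^1\psi(u)(2+u)u^j\,du\Big\}^2\le\delta^2C^mm^{-m}.
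\]
Let $m$ be the least integer with $m^{2m}\ge n$, and take $\delta=C_4^{-m}m^{-m/2}$ with $C_4$ large. Then $\|h\|\le c_0$ and $\sigma(h)\le c_0m^{-m}\le c_0n^{-1/2}$. Since $m\log m\sim(\log n)/2$ and $m=o(\log n)$, Lemma~\ref{lem:lecam} gives $\cR_n\ge c\delta=n^{-1/4-o(1)}$.

\emph{Part (c).} In the probit design, $\Lambda(z,u)=\Phi(z+u)/2$ and $\ov\Lambda(z)\ge c$ for $|z|\le1$. On polynomials of degree less than $m$, consider the linear functional
\[
\mathcal L(P)=\int_{-\infty}^1P\phi-\frac12\int_{-1}^1P(u)(1+u)\phi(u)\,du .
\]
The $j$th absolute moment of $\phi$ is at most $j^{j/2}$ for $j\ge1$, so $|\mathcal L(P)|\le Cm^{m/2}|P|_1$. Let $Q$ be the polynomial of degree less than $m$ that represents $\mathcal L$ in the inner product with weight $(1-u^2)\phi(u)$ on $[-1,1]$. Fact~\ref{f:poly}, on $[-1/2,1/2]$, gives $C^{-m}|Q|_1^2\le\mathcal L(Q)$. Hence $|Q|_1\le C^mm^{m/2}$.

Put $\Upsilon(u)=(1+u)/2+(1-u^2)Q(u)$ and $\psi=\Upsilon'$. Then $\Upsilon(-1)=0$ and $\Upsilon(1)=1$, so $\int_{-1}^1\psi=1$. Moreover $\deg\psi\le m$, both $|\Upsilon|_1$ and $|\psi|_1$ are at most $C^mm^{m/2}$, and
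\[
\int_{-1}^1\Upsilon(u)u^j\phi(u)\,du=\int_{-\infty}^1u^j\phi(u)\,du\qquad(j<m).
\]
Integration by parts gives
\[
\int_{-1}^1\psi(u)\Phi(z+u)\,du=e^{-z^2/2}\Big\{\int_{-\infty}^1e^{-zu}\phi(u)\,du-\int_{-1}^1e^{-zu}\Upsilon(u)\phi(u)\,du\Big\}.
\]
Expand $e^{-zu}$ in powers of $u$. The first $m$ terms cancel. For $|z|\le1$, the modulus of the remainder is at most
\[
\sum_{j\ge m}\frac{j^{j/2}+C^mm^{m/2}}{j!}\le C^mm^{-m/2}.
\]
By \eqref{eq:construct}, $\|h\|\le\delta C^mm^m$ and $\sigma(h)\le\delta C^mm^{-m/2}$. Let $m$ be the least integer with $m^{3m}\ge n$, and take $\delta=C_4^{-m}m^{-m}$ with $C_4$ large. Lemma~\ref{lem:lecam} applies, and gives $\cR_n\ge c\delta=n^{-1/3-o(1)}$. \qed

\end{document}
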